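\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Sharp relaxation gaps in shallow neural networks]{Sharp Relaxation Gaps in Shallow Neural Networks: Thresholds, Rates, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Zuazua proved that sparse training problems for a shallow neural network with $P$ neurons and $N$ scalar labels have the same values as their mean-field relaxations when $P\geq N$. We extend this to an estimate for every width. For ReLU networks in dimension $d$ and a smooth loss, the relaxation gap is at most $C(P^{-1-3/d}-N^{-1-3/d})_+$, which improves the known rate $1/P$. The estimate is optimal, without logarithmic loss, for all $P\leq cN$, even with bounded data and a fixed regularization parameter.

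We also determine the width at which the gap closes for all datasets. For labels in $\R^m$ it is exactly $Nr-r(r-1)/2$, where $r=\min\{N,m\}$. This width suffices for every continuous activation, and ReLU networks need all of it on an open set of datasets as soon as $d\geq\min\{m,N-1\}$. For $m\geq N$ the threshold is $N(N+1)/2$, whereas the earlier bounds for large output dimension were $N^2/4$ and $N^2$.
\end{abstract}

\maketitle

\section{Introduction}

A shallow neural network (NN) with $P$ neurons and $m$ outputs is a map
\begin{equation}\label{eq:shallow}
f(x,\Theta)=\sum_{j=1}^P\omega_j\,\sigma(\ip{a_j}{x}+b_j),\qquad x\in\R^d,
\end{equation}
where $\sigma$ is the activation function, $\omega_j\in\R^m$, and $\theta_j=(a_j,b_j)$ lies in a compact set $\Omega\subset\R^{d+1}$. Fitting \eqref{eq:shallow} to data is a non-convex problem. Its mean-field relaxation replaces the sum by an integral against a measure, on which the output depends linearly. The difference between the two optimal values is the \emph{relaxation gap}. We study how large it can be at a given width.

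\subsection{Motivation and problems statement}
Fix a dataset $\{(x_i,y_i)\in\R^d\times\R^m\}_{i=1}^N$, and let $Y\in\R^{N\times m}$ have rows $y_i$. Write $\bar x=(x,1)$. For $\mu$ in the space $\M$ of $\R^m$-valued Radon measures on $\Omega$, set
\[
\varphi(\theta)=\big(\sigma(\ip{\theta}{\bar x_i})\big)_{i=1}^N\in\R^N,\qquad
\Phi\mu=\int_\Omega\varphi(\theta)\,d\mu(\theta)^\top\in\R^{N\times m}.
\]
Given a fidelity term $\E\colon\R^{N\times m}\to[0,\infty]$, the primal problem is
\begin{equation}\label{pb:P}\tag{P}
\val_P=\inf_{(\omega_j,\theta_j)_{j=1}^P\in(\R^m\times\Omega)^P}\ \sum_{j=1}^P\|\omega_j\|+\E\Big(\sum_{j=1}^P\varphi(\theta_j)\omega_j^\top-Y\Big),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Its relaxation is
\begin{equation}\label{pb:PR}\tag{PR}
\val_\infty=\inf_{\mu\in\M}J(\mu),\qquad J(\mu)=\|\mu\|_{\TV}+\E(\Phi\mu-Y).
\end{equation}
We write $\gap(P)=\val_P-\val_\infty\in[0,\infty]$. For a residual $R$ with rows $R_i$, the main choices of $\E$ are
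\begin{equation}\label{eq:three}
\E_\epsilon(R)=\begin{cases}0&\text{if }\max_i\|R_i\|\leq\epsilon,\\ \infty&\text{otherwise,}\end{cases}
\qquad\qquad
\E^{\mathrm{reg}}_\lambda(R)=\frac{\lambda}{N}\sum_{i=1}^N\ell(R_i).
\end{equation}
They give \emph{exact representation} ($\epsilon=0$), \emph{approximate representation} ($\epsilon>0$), and \emph{regression} ($\lambda>0$, $\ell\geq0$).

For $m=1$, these are the three problems of Liu and Zuazua \cite{LZ}. Their main theorem \cite[Thm.~2.9]{LZ} states, under assumptions that cover the ReLU, that $\gap(P)=0$ for $P\geq N$ and that extreme solutions of \eqref{pb:PR} have at most $N$ atoms. For regression with $P<N$, they indicate the bound $\gap(P)\leq C/P$ in \cite[Sec.~8]{LZ}. Two questions remain. What is the true size of the gap for $P<N$? Is $N$ the exact threshold, and what replaces it for vector labels?

\subsection{Methodology and main results}
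Define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(N,m)=\begin{cases}Nm-\frac12m(m-1)&\text{if }m\leq N,\\[2pt] \frac12N(N+1)&\text{if }m\geq N.\end{cases}
\end{equation}
Thus $\kappa=N$ for scalar labels. In the statements about the ReLU, $\Omega$ is the unit ball.

\medskip
\textit{The threshold.} Theorem \ref{thm:threshold} gives $\gap(P)=0$ for $P\geq\kappa$, for every continuous $\sigma$. Theorem \ref{thm:sharp} shows that $\kappa$ cannot be lowered by a single neuron. For the ReLU and any $d\geq\min\{m,N-1\}$, each of the three relaxed problems can have a unique solution with exactly $\kappa$ atoms. We build the data from a dual certificate. It starts from a simplex and gains $m$ contact points with each additional feature.

\medskip
\textit{The gap at every width.} For the ReLU and a loss with Lipschitz gradient, Theorem \ref{thm:upper} gives
\begin{equation}\label{eq:introupper}
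0\leq\gap(P)\leq C\big(P^{-1-3/d}-\kappa^{-1-3/d}\big)_+\qquad\text{for all }P\geq1,
\end{equation}
where $C$ does not depend on $N$ if the data are bounded. The proof removes neurons one at a time, at a cost of order $K^{-2-3/d}$ when $K$ of them remain.

\medskip
\textit{The matching lower bound.} For the squared loss and any fixed $\lambda>0$, Theorem \ref{thm:lower} provides uniformly bounded datasets with
\begin{equation}\label{eq:introlower}
\gap(P)\geq c\,P^{-1-3/d}\qquad\text{whenever }P\leq cN.
\end{equation}
Here one needs a function that is hard to approximate and is also the solution of \eqref{pb:PR} for bounded labels. We obtain it by combining a volume argument with the optimal approximation of zonoids.

\begin{table}[h]
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Worst case for the ReLU & Earlier bounds & This article\\ \hline
Gap, $m=1$, $P\leq cN$ & $\leq C/P$ \cite{LZ,MMN} & $\asymp P^{-1-3/d}$\\ \hline
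Gap, $m=1$, $P=N-1$ & $\leq C/N$ \cite{LZ} & positive, $\leq CN^{-2-3/d}$\\ \hline
Threshold, $m\leq N$ & $\leq Nm$ \cite{SPLN} & $=Nm-m(m-1)/2$\\ \hline
Threshold, $m$ large & $\geq N^2/4$ \cite{JGHG}, $\leq N^2$ \cite{SPLN} & $=N(N+1)/2$\\ \hline
\end{tabular}
\smallskip
\caption{Gaps refer to the squared loss, bounded data and fixed $d,\lambda$. Thresholds refer to the worst input dimension.}
\end{table}

\subsection{Main contributions}
In the scalar setting of \cite{LZ}, estimates \eqref{eq:introupper} and \eqref{eq:introlower} identify the order of the worst-case gap up to widths proportional to $N$, and \eqref{eq:introupper} includes the absence of a gap for $P\geq N$. For an arbitrary number of outputs, we find the exact threshold as a function of $N$ and $m$.

The principal new arguments are the two lower bounds, Theorems \ref{thm:sharp} and \ref{thm:lower}. The upper bounds adapt ideas from optimal design and from discrepancy theory, credited below. The parameter ranges in which our bounds do not match are listed in Section \ref{sec:conclusion}.

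\subsection{Related works}
\textit{Representer theorems.} The bound of $N$ atoms for scalar labels comes from Fisher and Jerome \cite{FJ}; see \cite{Bach,dDB,LZ} for NNs. Del Grande, Brune and Carioni \cite{DBC} bound the support of ReLU solutions through the dual certificate and the hyperplane arrangement of the data. For vector labels, the best sufficient width we know of in the NN literature is $\min\{N^2,Nm\}$, due to Shenouda, Parhi, Lee and Nowak \cite[Sec.~4]{SPLN}. Jacot, Golikov, Hongler and Gabriel \cite{JGHG} had obtained $N(N+1)$ for homogeneous networks with weight decay, together with an example needing $N^2/4$ neurons. Their example attaches neurons to pairs of data points, as does our Lemma \ref{lem:simplex}.

\medskip
\textit{Optimal design.} The number \eqref{eq:kappa} is Chernoff's bound on the support of an optimal design for $m$ out of $N$ parameters; see \cite{Chernoff} and \cite[Ch.~8]{Puk}. Such design problems are closely linked to the group lasso \cite{SP}. Theorem \ref{thm:threshold} transfers this classical dimension count to \eqref{pb:PR}, and we do not claim the count as new. Whether ReLU features can attain it is a separate question, which Theorem \ref{thm:sharp} answers.

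\medskip
\textit{Relaxation gaps.} Sampling neurons independently gives a gap of order $1/P$ for the squared loss \cite[Prop.~1]{MMN}. The same order appears in the recent variational formulation \cite{BBCM}. For convex Lipschitz losses and the penalty in \eqref{pb:P}, Baturin \cite{Baturin} proves the rate $P^{-1/2}$.

\medskip
\textit{Approximation rates.} Put
\[
s=\frac12+\frac3{2d}.
\]
Zonoids in $\R^{d+1}$ are approximated by sums of $P$ segments at the optimal rate $P^{-s}$ \cite{BLM,Mat,Siegel}. The same rate holds for ReLU networks on their variation space, where it is known to be optimal up to logarithms \cite{Bach,SX,Siegel}. Inserting such an approximant in $J$ gives only $\gap(P)=O(P^{-s})$, because the gradient of the fidelity term need not vanish at the solution. To reach $P^{-2s}$ we use the device of Matou\v{s}ek \cite{Mat} and Siegel \cite{Siegel}, which moves mass inside small groups of atoms that few hyperplanes separate. Lower bounds on approximation do not by themselves give \eqref{eq:introlower}, since for fixed $\lambda$ the regularization may smooth out a difficult target.

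\subsection{Organization}
Section \ref{sec:threshold} determines the threshold, and Section \ref{sec:gap} estimates the gap below it. The lemmas behind both sections are proved in Section \ref{sec:proofs}. Section \ref{sec:conclusion} closes with open questions.

\subsection{Notations}
Matrices carry the Frobenius inner product. For a vector or matrix $B$ with $N$ rows $B_i$, we set $|B|_p=(N^{-1}\sum_i\|B_i\|^p)^{1/p}$, so that $|B|_1\leq|B|_2$. The unit sphere of $\R^{d+1}$ is $\Sp^d$, and
\[
\Gamma=\{(a,b)\in\Sp^d:\ |b|\leq\|a\|\},\qquad D_X^2=\frac1N\sum_{i=1}^N\|\bar x_i\|^2 .
\]
Every $\mu\in\M$ has a polar decomposition $\mu=u\,|\mu|$ with $\|u\|=1$, and $\|\mu\|_{\TV}=|\mu|(\Omega)$. Let $\M_P$ be the set of measures with at most $P$ atoms. Merging neurons with equal $\theta_j$ shows that $\val_P=\inf_{\M_P}J$. We put
\[
\|V\|_*=\inf\{\|\mu\|_{\TV}:\ \Phi\mu=V\}.
\]
This is a norm on the range of $\Phi$, and it equals $\infty$ elsewhere. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

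We quote four results, which are needed only for Section \ref{sec:gap}.

\begin{thm}[{Haussler \cite[Cor.~1]{Haussler}}]\label{thm:haussler}
Let $\nu$ be a probability measure and $0<t\leq1$. In a family of measurable sets of VC-dimension at most $d$, any subfamily whose distinct members satisfy $\nu(S\triangle S')\geq t$ has at most $Ct^{-d}$ members.
\end{thm}

\begin{thm}[{Siegel \cite[Thm.~1]{Siegel}}]\label{thm:siegel}
For each probability measure $\tau$ on $\Sp^d$ and each $n\geq1$, there is a probability measure $\tau'$ on $\Sp^d$ with at most $n$ atoms such that $\big|\int|\ip{\theta}{\xi}|\,d(\tau-\tau')(\xi)\big|\leq Cn^{-s}$ for all $\theta\in\Sp^d$.
\end{thm}

\begin{thm}[{Mao, Siegel and Xu \cite[Thm.~1]{MSX}}]\label{thm:msx}
For each $F\in C_c^\infty(\R^d)$, there is a signed measure $\mu$ on $\Gamma$ such that $\|\mu\|_{\TV}\leq C\|F\|_{H^{(d+3)/2}(\R^d)}$ and $F(x)=\int\ip{\theta}{\bar x}_+\,d\mu(\theta)$ for $\|x\|\leq1$.
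\end{thm}

In \cite{MSX} the parameters range over $\Sp^{d-1}\times[-1,1]$. Normalizing them gives the form above.

\begin{thm}[{Helgason \cite[Ch.~I, \S2]{Helgason}}]\label{thm:helgason}
Let $g\in C^\infty(\R)$ be even and supported in $[-2,2]$. There is $q\in C^\infty(\R^d)$, supported in $\{\|x\|\leq2\}$, such that $\int q(x)F(\ip{a}{x})\,dx=\int g(t)F(t)\,dt$ for all unit vectors $a$ and all continuous $F$.
\end{thm}

This is the radial case of the range and support theorems for the Radon transform. For $d=1$ one takes $q=g$.

\section{The exact width threshold}\label{sec:threshold}

We work under one of the following assumptions.

\begin{ass}\label{ass:general}
The function $\sigma$ is continuous, $\Omega$ is compact and non-empty, $\E$ is lower semicontinuous (l.s.c.), and $\val_\infty<\infty$.
\end{ass}

\begin{ass}\label{ass:relu}
We have $\sigma(t)=t_+$, and $\Omega$ is the closed unit ball of $\R^{d+1}$.
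\end{ass}

Under Assumption \ref{ass:general}, compactness shows that $\val_P$ is attained whenever it is finite. Under Assumption \ref{ass:relu}, the set $\varphi(\Omega)$ spans $\R^N$ if the $x_i$ are distinct \cite[Thm.~2.4]{LZ}, so the relaxed representation problems are feasible.

\subsection{A sufficient number of neurons}

\begin{thm}\label{thm:threshold}
Under Assumption \ref{ass:general}, $\gap(P)=0$ for all $P\geq\kappa(N,m)$. If $\E$ is also convex, then the solution set of \eqref{pb:PR} is non-empty, convex and weak-$*$ compact. Each of its extreme points has at most $\kappa(N,m)$ atoms, and so defines a solution of \eqref{pb:P} with $P=\kappa(N,m)$.
\end{thm}

\begin{rem}[Deep networks]
In a deep ReLU network with weight decay on weights and biases, consider one hidden layer, with incoming parameters $\theta_j$ and outgoing weights $\omega_j$. Take its inputs on the training set as features, and its contributions to the next pre-activations as labels. For the corresponding exact representation problem under Assumption \ref{ass:relu},
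\[
\sum_j\big(\|\omega_j\|^2+\|\theta_j\|^2\big)\geq2\sum_j\|\omega_j\|\|\theta_j\|\geq2\,\val_\infty .
\]
The solution from Theorem \ref{thm:threshold} attains this bound after each neuron is rescaled. Hence every hidden layer can be reduced to width $N(N+1)/2$ without changing the training outputs or increasing the penalty. This halves the bound of \cite{JGHG}.
\end{rem}

We shall use the following fact twice. Let $Z\in\R^{N\times m}$, and suppose that $\eta=Z^\top\varphi$ satisfies $\|\eta\|\leq1$ on $\Omega$. For $\mu=u|\mu|$ we then have
\begin{equation}\label{eq:certificate}
\ip{Z}{\Phi\mu}=\int_\Omega\ip{\eta}{u}\,d|\mu|\leq\|\mu\|_{\TV},\quad\text{with equality if and only if }u=\eta\ \ |\mu|\text{-a.e.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\textbf{Step 1} (Reduction). The functional $J$ is weak-$*$ l.s.c.\ and has bounded sublevel sets. Its set of minimizers $\mathcal S$ is therefore non-empty and weak-$*$ compact, and it is convex if $\E$ is. For $V\in\Phi(\mathcal S)$, the set
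\[
\mathcal S_V=\{\mu:\ \Phi\mu=V,\ \|\mu\|_{\TV}\leq\|V\|_*\}
\]
is a non-empty, convex, weak-$*$ compact subset of $\mathcal S$. It has extreme points by the Krein--Milman theorem. Moreover, an extreme point $\mu$ of $\mathcal S$ is extreme in $\mathcal S_{\Phi\mu}$. It is thus enough to show that each extreme point $\mu$ of $\mathcal S_V$ belongs to $\M_\kappa$.

\medskip
\noindent\textbf{Step 2} (Dimension count). By the Hahn--Banach theorem, there is $Z$ with $\ip{Z}{V}=\|V\|_*$ and $\ip{Z}{W}\leq\|W\|_*$ for all $W$. Taking $W=\varphi(\theta)u^\top$ with $\|u\|=1$ gives $\|Z^\top\varphi\|\leq1$ on $\Omega$. By \eqref{eq:certificate}, $\mu=(Z^\top\varphi)|\mu|$. For every Borel set $B$, it follows that
\begin{equation}\label{eq:symmetric}
\Phi(\mathbf 1_B\mu)=\Big(\int_B\varphi\varphi^\top d|\mu|\Big)Z\ \in\ \mathcal T:=\{SZ:\ S\in\R^{N\times N}\text{ symmetric}\}.
\end{equation}
Let $r=\rank Z\leq\min\{N,m\}$. The kernel of $S\mapsto SZ$ consists of the symmetric operators on the orthogonal complement of the range of $Z$. Therefore
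\[
\dim\mathcal T=\tfrac12N(N+1)-\tfrac12(N-r)(N-r+1)\leq\kappa .
\]

\medskip
\noindent\textbf{Step 3} (Extremality). If $\mu\notin\M_\kappa$, there are disjoint Borel sets $B_0,\dots,B_\kappa$ of positive $|\mu|$-measure. By Step 2, some non-zero $g=\sum_j\alpha_j\mathbf 1_{B_j}$ with $|\alpha_j|\leq1$ satisfies $\Phi(g\mu)=0$. The distinct measures $(1\pm g)\mu$ are both mapped to $V$, and their norms add up to $2\|V\|_*$. Both therefore lie in $\mathcal S_V$. Their midpoint is $\mu$, a contradiction.
\end{proof}

\subsection{Optimality of the threshold}

\begin{thm}\label{thm:sharp}
Let Assumption \ref{ass:relu} hold, and let $N,m,d\geq1$. Take $\E=\E_\epsilon$ with any $\epsilon\geq0$, or $\E=\E_\lambda^{\mathrm{reg}}$ with any $\lambda>0$ and $\ell=\|\cdot\|^2$. Suppose that either
\begin{enumerate}
\item $d\geq\min\{m,N-1\}$ and $K=\kappa(N,m)$, or
\item $d\geq2$ and $K=r(N-r+1)$ for an integer $1\leq r\leq\min\{N,m\}$.
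\end{enumerate}
Then there is a dataset with $N$ distinct features for which \eqref{pb:PR} has a unique solution, and this solution has exactly $K$ atoms. For all datasets in a neighborhood of this one, $\gap(P)>0$ for every $P<K$.
\end{thm}

\begin{rem}[The input dimension]\label{rem:dimension}
For $m=1$, case (1) covers every $d$. For general $m$, case (2) with $r=\min\{m,\lfloor(N+1)/2\rfloor\}$ gives $K\geq\kappa/2$, so planar data already reach the threshold up to a factor of two. Some restriction on $d$ is necessary. If $d=1$, then $\varphi$ is linear on each of at most $2N$ sectors. The matrices $\varphi\varphi^\top$ in \eqref{eq:symmetric} then span at most $6N$ dimensions, and $6N$ neurons suffice for all $m$.
\end{rem}

We construct the dual certificate first and the labels afterwards. A \emph{configuration} of size $N$ in $\R^D$ is a family $(\xi_i,z_i)_{i=1}^N$ in $\R^D\times\R^m$. It defines the functions
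\[
\psi(\theta)=(\ip{\xi_i}{\theta}_+)_{i=1}^N,\qquad\eta(\theta)=\sum_{i=1}^N\ip{\xi_i}{\theta}_+\,z_i,\qquad\Delta(\theta)=\|\theta\|^2-\|\eta(\theta)\|^2 .
\]
We call it \emph{regular of order} $K$ if the following conditions hold.
\begin{itemize}
\item[(R1)] The $z_i$ are non-zero. The $\xi_i$ are pairwise non-proportional, and $\ip{p}{\xi_i}>0$ for some $p$ and all $i$.
\item[(R2)] We have $\Delta\geq0$. The zeros of $\Delta$ other than $0$ form $K$ rays, generated by $\theta_1,\dots,\theta_K$, and $\ip{\xi_i}{\theta_j}\neq0$ for all $i,j$.
\item[(R3)] The $K$ matrices $\psi(\theta_j)\eta(\theta_j)^\top$ are linearly independent.
\end{itemize}
A \emph{marking of rank} $r$ is a pair $(v,e)\in\R^D\times\R^m$ with two properties. First, the generators can be chosen so that $\ip{v}{\theta_j}=1$ for all $j$. Second, with this choice, the numbers $\gamma_j=\ip{e}{\eta(\theta_j)}$ lie in $(0,1]$, exactly $r$ of them equal $1$, and the corresponding vectors $\eta(\theta_j)$ are linearly independent.

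The next two lemmas are proved in Section \ref{sec:proofs}.

\begin{lem}[Simplex]\label{lem:simplex}
For $1\leq r\leq m$, there is a regular configuration of size $r$ in $\R^r$, of order $r(r+1)/2$, with a marking of rank $r$.
\end{lem}

\begin{lem}[Lifting]\label{lem:lifting}
Suppose that a regular configuration of size $N_0$ in $\R^D$ has order $K$ and a marking of rank $r$. Then, for every $n\geq1$, there is a regular configuration of size $N_0+n$ in $\R^{D+1}$ of order $K+nr$. If $N_0=D=K=r=1$ and $n<m$, it can be chosen to have a marking of rank $n+1$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\textbf{Step 1} (The features). We first find a regular configuration of size $N$ and order $K$ in some $\R^D$ with $D\leq d+1$. In case (1) with $N\leq m$, use Lemma \ref{lem:simplex} with $r=N$. In case (1) with $N>m$, use it with $r=m$ and lift with $n=N-m$. The resulting order is $m(m+1)/2+m(N-m)=\kappa$. In case (2), start from the simplex of size one, lift with $n=r-1$, and lift again with $n=N-r$, omitting any step with $n=0$. The resulting order is $r+r(N-r)$.

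Embed $\R^D$ isometrically in $\R^{d+1}$ so that the vector $p$ of (R1) points along the positive last axis. This adds to $\Delta$ the squared distance to the image of $\R^D$, and so preserves regularity. Now $\xi_i=t_i\bar x_i$ with $t_i>0$ and distinct $x_i\in\R^d$. Replacing $(\xi_i,z_i)$ by $(\bar x_i,t_iz_i)$ leaves $\eta$ unchanged and also preserves regularity. We may thus assume that $\psi=\varphi$ and $\eta=Z^\top\varphi$, where $Z$ has rows $z_i$.

\medskip
\noindent\textbf{Step 2} (The labels). Normalize $\|\theta_j\|=1$. By (R2), $\|\eta\|\leq1$ on $\Omega$, with equality exactly at the $\theta_j$. Put $\mu^*=\sum_j\eta(\theta_j)\delta_{\theta_j}$ and $V=\Phi\mu^*$. Choose
\[
y_i=V_i+\epsilon\frac{z_i}{\|z_i\|}\quad\text{for }\E_\epsilon,\qquad\qquad y_i=V_i+\frac{N}{2\lambda}z_i\quad\text{for }\E_\lambda^{\mathrm{reg}}.
\]
In both cases,
\begin{equation}\label{eq:support}
\E(W-Y)+\ip{Z}{W-V}\geq\E(V-Y),\quad\text{with equality only for }W=V.
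\end{equation}
For $\E_\epsilon$, this holds because $V_i$ is the unique minimizer of $\ip{z_i}{\cdot}$ on the closed ball of radius $\epsilon$ about $y_i$. For $\E_\lambda^{\mathrm{reg}}$, the difference between the two sides is $\lambda|W-V|_2^2$.

By \eqref{eq:certificate} and \eqref{eq:support}, $J(\mu)\geq\ip{Z}{V}+\E(V-Y)=J(\mu^*)$ for all $\mu$. Equality forces $\mu=\sum_jw_j\eta(\theta_j)\delta_{\theta_j}$ for some $w_j\geq0$, and $\Phi\mu=V$. Then (R3) gives $w_j=1$ for all $j$, so $\mu^*$ is the unique solution. Since $\val_{K-1}$ is infinite or attained, $\gap(K-1)>0$.

\medskip
\noindent\textbf{Step 3} (Stability). The value $\val_{K-1}$ is l.s.c.\ in the dataset, because the objective in \eqref{pb:P} is jointly l.s.c.\ and bounds the $\omega_j$. Fix $N$ points of $\Omega$ whose images under $\varphi$ form a basis of $\R^N$. For a nearby dataset, we can add to $\mu^*$ a measure on these points so that the residual is again $V-Y$. The norm of this correction tends to zero with the perturbation. Thus $\val_\infty$ is upper semicontinuous at our dataset, and $\gap(K-1)>0$ persists nearby. Finally, $\gap(P)$ is non-increasing in $P$.
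\end{proof}

\section{The relaxation gap below the threshold}\label{sec:gap}

In this section $\E=\E_\lambda^{\mathrm{reg}}$. Below the threshold the representation problems can be infeasible, in which case their gap is infinite.

\subsection{Upper bounds}

\begin{thm}\label{thm:upper}
Let Assumption \ref{ass:general} hold, and let $\ell\colon\R^m\to\R_+$ have a $\beta$-Lipschitz gradient. Put $R_\Omega=\max_{\theta\in\Omega}|\varphi(\theta)|_2$. For all $P\geq1$,
\begin{equation}\label{eq:uppergeneral}
\gap(P)\leq8\lambda\beta R_\Omega^2\,\val_\infty^2\,\Big(\frac1P-\frac1\kappa\Big)_+ .
\end{equation}
If Assumption \ref{ass:relu} also holds, then
\begin{equation}\label{eq:upperrelu}
\gap(P)\leq C_{d,m}\,\lambda\beta D_X^2\,\val_\infty^2\,\big(P^{-1-3/d}-\kappa^{-1-3/d}\big)_+ ,
\end{equation}
where $C_{d,m}$ depends only on $d$ and $m$.
\end{thm}

\begin{rem}[The constants]\label{rem:constants}
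Since $\val_\infty\leq J(0)=\frac\lambda N\sum_i\ell(-y_i)$, the prefactors are bounded independently of $N$ for bounded data. The loss need not be convex, and the features need not be separated.
\end{rem}

For $\zeta\in\Sp^d$, define the linear map $T_\zeta\colon\R^{d+1}\to\R^N$ by
\[
(T_\zeta\theta)_i=\mathbf 1_{\{\ip{\zeta}{\bar x_i}>0\}}\ip{\theta}{\bar x_i}.
\]
The following lemma, proved in Section \ref{sec:proofs}, is a weighted form of \cite[Lem.~6]{Mat} and \cite[Lem.~1]{Siegel}.

\begin{lem}[Local linearization]\label{lem:net}
Under Assumption \ref{ass:relu}, for any features $x_1,\dots,x_N$ there is a pseudometric $\varrho$ on $\Sp^d$ with the following properties.
\begin{enumerate}
\item For every real $K\geq1$, there is a set of at most $K$ points of $\Sp^d$ from which every point of $\Sp^d$ has $\varrho$-distance at most $CK^{-1/d}$.
\item For all $\theta,\zeta\in\Sp^d$, we have $|\varphi(\theta)-T_\zeta\theta|_2\leq CD_X\,\varrho(\theta,\zeta)^{3/2}$.
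\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Step 1} (Removing one neuron). This step is an inexact version of the Carath\'eodory reduction in \cite[Alg.~1]{LZ}. Let $\mu=\sum_{j=1}^Kw_ju_j\delta_{\theta_j}$, with $K\geq2$, distinct $\theta_j$, unit vectors $u_j$, and weights $w_j>0$ such that $\sum_jw_j\leq\val_\infty$. Let $\alpha\in\R^K$ be supported in a set $I$, with $\sum_j\alpha_j=0$ and $\sum_j|\alpha_j|=1$. Put
\[
\mu_t=\sum_j(w_j+t\alpha_j)u_j\delta_{\theta_j},\qquad B=\sum_j\alpha_j\varphi(\theta_j)u_j^\top,\qquad w(I)=\sum_{j\in I}w_j .
\]
The weights $w_j+t\alpha_j$ are all non-negative exactly on an interval $[-t_-,t_+]$ with $t_\pm>0$. The positive and negative parts of $\alpha$ each have mass $1/2$, so $t_\pm\leq2w(I)$. On this interval $\|\mu_t\|_{\TV}$ is constant and $\Phi\mu_t=\Phi\mu+tB$. Hence
\[
J(\mu_t)\leq J(\mu)+t\ip{\nabla\E(\Phi\mu-Y)}{B}+\tfrac12\lambda\beta t^2|B|_2^2 .
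\]
At one of the two endpoints the linear term is non-positive. There we obtain a measure $\mu'$ with the same norm, whose support is a proper subset of that of $\mu$, and such that
\begin{equation}\label{eq:step}
J(\mu')-J(\mu)\leq2\lambda\beta\,w(I)^2|B|_2^2 .
\end{equation}

\medskip
\noindent\textbf{Step 2} (General activation). Let $I$ index the two smallest weights. Then $w(I)\leq2\val_\infty/K$ and $|B|_2\leq R_\Omega$, so the cost \eqref{eq:step} is at most $8\lambda\beta R_\Omega^2\val_\infty^2K^{-2}$. Start from a solution of \eqref{pb:PR} in $\M_\kappa$, given by Theorem \ref{thm:threshold}, and repeat until at most $P$ atoms remain. Each $K\in\{P+1,\dots,\kappa\}$ occurs at most once. Since $\sum_{K=P+1}^\kappa K^{-2}\leq(1/P-1/\kappa)_+$, we get \eqref{eq:uppergeneral}.

\medskip
\noindent\textbf{Step 3} (ReLU). By homogeneity and minimality, the atoms of the initial solution lie on $\Sp^d$. The same is then true at every stage. Let $n_0=m(d+1)+2$, and suppose that $K\geq2n_0$. At least $K/2$ atoms have weight at most $2\val_\infty/K$. Apply Lemma \ref{lem:net}(1) with $K/(2n_0)$ in place of $K$. By the pigeonhole principle, $n_0$ of these light atoms lie within distance $C_{d,m}K^{-1/d}$ of a single point $\zeta$. Let $I$ index them, so that $w(I)\leq2n_0\val_\infty/K$.

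The $n_0-1$ scalar equations
\[
\sum_{j\in I}\alpha_j=0,\qquad\sum_{j\in I}\alpha_j\theta_ju_j^\top=0
\]
have a solution with $\sum_j|\alpha_j|=1$. For this choice, $B=\sum_{j\in I}\alpha_j(\varphi(\theta_j)-T_\zeta\theta_j)u_j^\top$. Lemma \ref{lem:net}(2) gives $|B|_2\leq C_{d,m}D_XK^{-3/(2d)}$, so the cost \eqref{eq:step} is at most
\[
C_{d,m}\,\lambda\beta D_X^2\val_\infty^2\,K^{-2-3/d}.
\]
For $K<2n_0$, Step 2 gives the same bound with a larger $C_{d,m}$, since $R_\Omega\leq D_X$. Summing over $P<K\leq\kappa$ and comparing with an integral proves \eqref{eq:upperrelu}.
\end{proof}

\subsection{A matching lower bound}

\begin{thm}\label{thm:lower}
Let Assumption \ref{ass:relu} hold, let $\ell=\|\cdot\|^2$, and fix $d,m\geq1$ and $\lambda>0$. There is $c_0=c_0(d,\lambda)>0$ with the following property. For all integers $N,P$ with $1\leq P\leq c_0N$, there is a dataset with $N$ distinct features in $[-3,3]^d$ and labels satisfying $\|y_i\|\leq C(1+1/\lambda)$, for which
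\[
\gap(P)\geq c_0\,P^{-1-3/d}.
\]
\end{thm}

By Remark \ref{rem:constants}, the supremum of $\gap(P)$ over all datasets obeying these bounds is therefore of exact order $P^{-1-3/d}$, uniformly in $N\geq P/c_0$.

The proof uses two lemmas about scalar ReLU networks, both proved in Section \ref{sec:proofs}. The first gives a non-negative measure on $\Gamma$ that is hard to approximate on only $O(P)$ points. The second gives a small dual vector showing that every such measure has nearly minimal norm.

\begin{lem}[A hard measure]\label{lem:hard}
For every $M\geq1$, there are $A,c_1>0$, depending only on $d$ and $M$, with the following property. For every $P\geq1$, there are $n\leq AP$ points in the unit ball of $\R^d$ and a non-negative measure $\mu_0$ on $\Gamma$, of mass at most $1$, such that, with these $n$ points as features,
\[
|\Phi\mu-\Phi\mu_0|_1\geq c_1P^{-s}\qquad\text{for all }\mu\in\M_P\text{ with }\|\mu\|_{\TV}\leq M .
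\]
\end{lem}

\begin{lem}[An approximate certificate]\label{lem:approx}
For every integer $L\geq1$, there are points $x_1,\dots,x_L\in[-3,3]^d$, possibly repeated, and numbers $p_i$ with $|p_i|\leq C/L$, such that $\eta(\theta)=\sum_ip_i\ip{\theta}{\bar x_i}_+$ satisfies $|\eta|\leq1$ on $\Sp^d$ and $\eta\geq1-CL^{-s}$ on $\Gamma$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may take $m=1$. Indeed, if all labels lie on one coordinate axis, projecting the output weights onto that axis increases neither term of $J$.

\medskip
\noindent\textbf{Step 1} (The features). Let $M=M(d,\lambda)$ be fixed in Step 2; the constants $C$ below do not depend on it. Take $A,c_1,n,\mu_0$ from Lemma \ref{lem:hard}, and assume that $N\geq2AP$. Repeat each of the $n$ points $\lfloor N/(2n)\rfloor\geq N/(4n)$ times. Choose the remaining $L\geq N/2$ features by Lemma \ref{lem:approx}, and extend $p$ by zero to a vector of $\R^N$. Then $\|p\|_{\ell^\infty}\leq C/N$.

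From now on, $\Phi$ refers to all $N$ features. With $v_0=\Phi\mu_0$, we have
\begin{equation}\label{eq:far}
|\Phi\mu-v_0|_1\geq\tfrac14c_1P^{-s}\qquad\text{for }\mu\in\M_P,\ \|\mu\|_{\TV}\leq M.
\end{equation}
By \eqref{eq:certificate}, $\ip{p}{v}\leq\|v\|_*$ for all $v$. Moreover,
\[
\|v_0\|_*-\ip{p}{v_0}\leq\int_\Gamma(1-\eta)\,d\mu_0\leq CN^{-s}.
\]

\medskip
\noindent\textbf{Step 2} (An exact certificate). Following Br{\o}ndsted and Rockafellar \cite{BR}, let $v^*$ minimize the l.s.c., convex and coercive function
\[
v\longmapsto\big(\|v\|_*-\ip{p}{v}\big)+|v-v_0|_1 .
\]
Both terms are non-negative, and their sum at $v_0$ is at most $CN^{-s}$. Hence
\begin{equation}\label{eq:near}
|v^*-v_0|_1\leq CN^{-s},\qquad\|v^*\|_*\leq\ip{p}{v^*}+CN^{-s}\leq\ip{p}{v_0}+CN^{-s}\leq C.
\end{equation}
The subdifferential sum rule gives a subgradient $z$ of $\|\cdot\|_*$ at $v^*$ with $\|z-p\|_{\ell^\infty}\leq1/N$. Define
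\[
Y=v^*+\frac{N}{2\lambda}z .
\]
The features are bounded, so $\|v^*\|_{\ell^\infty}\leq C\|v^*\|_*\leq C$. Thus $|y_i|\leq B_0:=C(1+1/\lambda)$. As $B_0$ does not depend on $M$, we may set $M=1+\lambda B_0^2$.

\medskip
\noindent\textbf{Step 3} (The gap). For every $\mu$,
\begin{align*}
J(\mu)&\geq\|v^*\|_*+\ip{z}{\Phi\mu-v^*}+\lambda|\Phi\mu-Y|_2^2\\
&=\|v^*\|_*+\lambda|v^*-Y|_2^2+\lambda|\Phi\mu-v^*|_2^2\ \geq\ \val_\infty+\lambda|\Phi\mu-v^*|_1^2 .
\end{align*}
Let $\mu$ minimize $J$ on $\M_P$. Then $\|\mu\|_{\TV}\leq J(0)\leq M$. By \eqref{eq:far} and \eqref{eq:near},
\[
|\Phi\mu-v^*|_1\geq\tfrac14c_1P^{-s}-CN^{-s}\geq\tfrac18c_1P^{-s},
\]
provided that $P/N$ is small enough in terms of $d$ and $\lambda$. Hence $\gap(P)\geq\lambda c_1^2P^{-2s}/64$, and $2s=1+3/d$.

It remains to separate the repeated features. Both $\val_P$ and $\val_\infty$ are minima over measures of norm at most $M$, and $J$ is continuous in the features uniformly over such measures. A small perturbation inside $[-3,3]^d$ therefore makes the features distinct and keeps half of the gap.
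\end{proof}

\section{Technical proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:simplex}]
Let $\rho=1/(r+2)$ and $q=1/(r+1)$, so that $q-\rho=\rho q$. Choose unit vectors $\xi_1,\dots,\xi_r\in\R^r$ and $z_1,\dots,z_r\in\R^m$ with
\[
\ip{\xi_i}{\xi_j}=-\rho,\qquad\ip{z_i}{z_j}=q\qquad(i\neq j).
\]
The prescribed Gram matrices $G$ and $Q$ are positive definite. Hence both families exist and are linearly independent, which gives (R1).

Fix $\theta\neq0$, and let $I=\{i:\ip{\xi_i}{\theta}>0\}$ have $k$ elements. If $k=0$, then $\Delta(\theta)>0$. Otherwise $\eta(\theta)=A_I\theta$ with $A_I=\sum_{i\in I}z_i\xi_i^\top$. The non-zero eigenvalues of $A_I^\top A_I$ are those of $Q_IG_I$, the product of the principal submatrices. On vectors with zero sum, this product acts as $(1-q)(1+\rho)=1-2\rho q<1$. On constant vectors it acts as
\[
\big(1+(k-1)q\big)\big(1-(k-1)\rho\big)=1-\rho q(k-1)(k-2).
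\]
Thus $\Delta(\theta)\geq0$, with equality if and only if $k\in\{1,2\}$ and $\theta$ is a multiple of $\theta_I=k^{-1}\sum_{i\in I}\xi_i$. For every non-empty $I$, the number $\ip{\xi_i}{\theta_I}$ is positive for $i\in I$ and negative for $i\notin I$. So the zero rays are exactly those generated by the $\xi_i$ and by the $(\xi_i+\xi_j)/2$ with $i<j$. This proves (R2) with $K=r(r+1)/2$.

At these points, $\psi$ equals $\mathbf e_i$ and $(1-\rho)(\mathbf e_i+\mathbf e_j)/2$, where $(\mathbf e_i)$ is the standard basis of $\R^r$. The corresponding matrices $\psi\psi^\top$ are linearly independent. We have $\psi\eta^\top=\psi\psi^\top Z$, where the matrix $Z$ with rows $z_i$ has a right inverse. This gives (R3).

Finally, choose $v$ and $e$ with $\ip{v}{\xi_i}=\ip{e}{z_i}=1$ for all $i$. Then $\gamma=1$ at the points $\xi_i$, where $\eta(\xi_i)=z_i$, and $\gamma=1-\rho$ at the midpoints. So $(v,e)$ is a marking of rank $r$.
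\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lifting}]
Let $(v,e)$ be the marking, normalize $\ip{v}{\theta_j}=1$, and put $u_j=\eta(\theta_j)$. Number the rays so that $\gamma_j=1$ exactly for $j\leq r$.

\medskip
\noindent\textbf{Step 1} (Local structure). Let $U_j$ be the open cone on which $\ip{v}{\cdot}$ and all the $\ip{\xi_i}{\cdot}$ have the same strict signs as at $\theta_j$. On $U_j$, the function $\eta$ agrees with a linear map $A_j$, and $\Delta$ agrees with a quadratic form $\Delta_j$. The point $\theta_j$ is a zero and a local minimizer of $\Delta_j$, so
\[
\Delta_j(\theta_j+h)=\Delta_j(h)\qquad\text{for all }h\in\R^D.
\]
Since $\theta_j$ is an isolated zero of $\Delta$ in $\theta_j+v^\perp$, the form $\Delta_j$ is positive definite on $v^\perp$.

\medskip
\noindent\textbf{Step 2} (The new configuration). Fix $w^0=(w_1^0,\dots,w_n^0)\in(\R^m)^n$ with $\ip{w_l^0}{u_j}=\gamma_j$ for all $l,j$; one choice is $w_l^0=e$. For $\delta>0$ and $w$ near $w^0$, take the pairs $((\xi_i,0),z_i)$ together with
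\[
\xi_{N_0+l}=\big(-\delta(l-\tfrac12)v,\,1\big),\qquad z_{N_0+l}=\delta w_l,\qquad l=1,\dots,n.
\]
For small $\delta$, this configuration satisfies (R1) with the vector $(p,1)$. Denote its functions by $\tilde\psi,\tilde\eta,\tilde\Delta$.

Up to a positive factor, each point of $U_j\times\R$ has the form $(\theta_j+\delta h,\delta t)$ with $h\in v^\perp$ and $t\in\R$. Let $k$ be the number of $l\in\{1,\dots,n\}$ with $t>l-\frac12$, and put $\Psi_k(t)=\sum_{l\leq k}(t-l+\frac12)w_l$. At this point $\tilde\eta=u_j+\delta A_jh+\delta^2\Psi_k(t)$. Therefore $\tilde\Delta=\delta^2g_{jk}(h,t)$, where
\[
g_{jk}(h,t)=\Delta_j(h)+t^2-2\ip{u_j+\delta A_jh}{\Psi_k(t)}-\delta^2\|\Psi_k(t)\|^2 .
\]
We regard $g_{jk}$ as a quadratic polynomial on all of $v^\perp\times\R$, with coefficients that are polynomial in $(\delta,w)$. Since $\sum_{l\leq k}(t-l+\frac12)=kt-k^2/2$, at $(\delta,w)=(0,w^0)$ it equals
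\begin{equation}\label{eq:limit}
\Delta_j(h)+(t-\gamma_jk)^2+\gamma_j(1-\gamma_j)k^2 .
\end{equation}

\medskip
\noindent\textbf{Step 3} (Choice of $w$). The Hessian of \eqref{eq:limit} is positive definite. So, for $(\delta,w)$ near $(0,w^0)$, the polynomial $g_{jk}$ has a unique minimizer $(h_{jk},t_{jk})$. This minimizer and the minimum $F_{jk}(\delta,w)$ depend smoothly on $(\delta,w)$. There are three cases.

If $k=0$, then $F_{j0}=0$ and the minimizer is $(0,0)$. If $k\geq1$ and $j>r$, then $F_{jk}>0$ near $(0,w^0)$, by \eqref{eq:limit}. If $k\geq1$ and $j\leq r$, then $F_{jk}(0,w^0)=0$ with minimizer $(0,k)$, and
\[
\partial_wF_{jk}(0,w^0)\,[\dot w]=-2\sum_{l\leq k}\big(k-l+\tfrac12\big)\ip{u_j}{\dot w_l}.
\]
These $nr$ linear forms are independent, because the system is triangular in $k$ and $u_1,\dots,u_r$ are independent. The implicit function theorem gives a continuous curve $w(\delta)$, with $w(0)=w^0$, along which these $nr$ minima all vanish. We take $w=w(\delta)$ with $\delta>0$ small.

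\medskip
\noindent\textbf{Step 4} (Regularity). As $\delta\to0$, the function $\tilde\Delta(\theta,t)$ tends to $\Delta(\theta)+t^2$ uniformly on the unit sphere. The limit is positive on the compact part of the sphere outside $\bigcup_jU_j\times\R$. Hence $\tilde\Delta$ is positive there for small $\delta$.

On $U_j\times\R$, Step 3 shows that $\tilde\Delta\geq0$ and that its zeros can only lie on the rays generated by
\[
\theta_{jk}=(\theta_j+\delta h_{jk},\,\delta t_{jk}),\qquad\text{where }k=0,\ j\leq K,\quad\text{or}\quad1\leq k\leq n,\ j\leq r .
\]
For these indices and small $\delta$, we have $\theta_j+\delta h_{jk}\in U_j$ and $|t_{jk}-k|<\frac12$. Thus $\theta_{jk}$ lies in the region described by $g_{jk}$, and on none of the hyperplanes of the configuration. In particular it is a zero of $\tilde\Delta$. This proves (R2) with $K+nr$ rays.

Row $N_0+l$ of $\tilde\psi(\theta_{jk})\tilde\eta(\theta_{jk})^\top$ vanishes for $l>k$, and it is a positive multiple of $\tilde\eta(\theta_{jk})$ for $l=k$. For fixed $k\geq1$, the vectors $\tilde\eta(\theta_{jk})$ with $j\leq r$ tend to $u_1,\dots,u_r$, so they are independent for small $\delta$. Consider a vanishing linear combination of the $K+nr$ matrices. Reading rows $N_0+n,\dots,N_0+1$ in this order shows that all coefficients with $k\geq1$ vanish. The remaining ones vanish by (R3) for the original configuration. Hence (R3) holds.

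\medskip
\noindent\textbf{Step 5} (The new marking). Suppose that $N_0=D=K=r=1$ and $n<m$. Then $u_1$ is a multiple of $z_1$. Choose $w_l^0=u_1/\|u_1\|^2+f_l$, where $f_1,\dots,f_n\in u_1^\perp$ are independent. For small $\delta$, the vectors $z_1,\dots,z_{n+1}$ are independent. The vectors $\tilde\psi(\theta_{1k})$, $0\leq k\leq n$, form a triangular matrix with positive diagonal. Hence the $\tilde\eta(\theta_{1k})$ are independent, and some $\tilde e$ has inner product $1$ with each of them. The pair $((v,0),\tilde e)$ is a marking of rank $n+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Let $S_\theta=\{\xi\in\R^{d+1}:\ip{\theta}{\xi}>0\}$, and let $\nu_0$ be the uniform probability measure on $\Sp^d$. Set
\[
\nu_X=\frac{1}{ND_X^2}\sum_{i=1}^N\|\bar x_i\|^2\delta_{\bar x_i},\qquad\varrho(\theta,\zeta)=\tfrac12(\nu_0+\nu_X)(S_\theta\triangle S_\zeta).
\]

The sphere is covered by the $2(d+1)$ sets on which a given coordinate of $\theta$ has a given strict sign. On each of them, $S_\theta=\{\xi:\pm\xi_k+g(\xi)>0\}$, where the sign and $k$ are fixed and $g$ ranges over a $d$-dimensional vector space. Such a family has VC-dimension at most $d$ \cite{WD}. By Theorem \ref{thm:haussler}, a maximal $t$-separated subset of $(\Sp^d,\varrho)$ has at most $Ct^{-d}$ points for $0<t\leq1$. Taking $t=(C/K)^{1/d}$ proves (1). If this $t$ exceeds $1$, a single point suffices, since $\varrho\leq1$.

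The number $\pi\nu_0(S_\theta\triangle S_\zeta)$ is the angle between $\theta$ and $\zeta$, so $\|\theta-\zeta\|\leq2\pi\varrho(\theta,\zeta)$. The $i$-th entry of $\varphi(\theta)-T_\zeta\theta$ vanishes unless $\bar x_i\in S_\theta\triangle S_\zeta$. In that case its modulus is $|\ip{\theta}{\bar x_i}|\leq\|\theta-\zeta\|\|\bar x_i\|$. Therefore
\[
|\varphi(\theta)-T_\zeta\theta|_2^2\leq\|\theta-\zeta\|^2D_X^2\,\nu_X(S_\theta\triangle S_\zeta)\leq8\pi^2D_X^2\,\varrho(\theta,\zeta)^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
Step 1 uses Maurey's sampling method \cite{Pisier} on several scales, as in the entropy estimates of \cite{BP,SX}. Difficult targets are obtained from Theorem \ref{thm:msx} in \cite{Siegel} as well. Steps 1 and 2 replace the VC-dimension bound used there, and this avoids a logarithmic loss for networks of bounded norm.

\medskip
\noindent\textbf{Step 1} (Narrow networks lie near few subspaces). Take any $n$ features in the unit ball, and let
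\[
\Sigma=\{\Phi\mu:\ \mu\in\M_{2P},\ \|\mu\|_{\TV}\leq1\}\subset\R^n .
\]
We claim that, for every integer $k\geq1$, the set $\Sigma$ lies within $|\cdot|_2$-distance $C8^{-k}P^{-s}$ of a union of at most $e^{CkP}$ affine subspaces of dimension at most $2(d+1)P$.

Fix $L>k$ with $8^{-L}\leq8^{-k}P^{-1/2}$. For $k\leq l\leq L$, let $\mathcal N_l$ be the set given by Lemma \ref{lem:net}(1) with $K=4^{dl}P$. For $l>k$, assign to each point of $\mathcal N_l$ a nearest point of $\mathcal N_{l-1}$, called its parent. For $\theta\in\Sp^d$, let $\pi_L\theta$ be a nearest point of $\mathcal N_L$, and let $\pi_{l-1}\theta$ be the parent of $\pi_l\theta$. Summing a geometric series gives $\varrho(\theta,\pi_l\theta)\leq C4^{-l}P^{-1/d}$. By Lemma \ref{lem:net}(2), the vector $\varphi_l(\theta)=T_{\pi_l\theta}\theta$ satisfies
\[
|\varphi(\theta)-\varphi_l(\theta)|_2\leq C\rho_l,\qquad\rho_l=8^{-l}P^{-3/(2d)}.
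\]
The difference $\varphi_l(\theta)-\varphi_{l-1}(\theta)$ has norm at most $C\rho_l$. It lies in a subspace of dimension at most $d+1$ that depends only on $\pi_l\theta$. Take an orthogonal basis of each such subspace, suitably scaled and with both signs. This gives a symmetric set $W_l$ of at most $2(d+1)4^{dl}P$ vectors, of norm at most $C\rho_l$, whose convex hull contains all these differences.

By homogeneity, each element of $\Sigma$ has the form $\sum_{j\leq2P}\omega_j\varphi(\theta_j)$ with $\theta_j\in\Sp^d$ and $\sum_j|\omega_j|\leq1$. Up to an error $C\rho_L\leq C8^{-k}P^{-s}$, it equals
\begin{equation}\label{eq:chain}
\sum_j\omega_j\varphi_k(\theta_j)+\sum_{l=k+1}^Lg_l,\qquad g_l=\sum_j\omega_j(\varphi_l-\varphi_{l-1})(\theta_j)\in\operatorname{conv}W_l .
\end{equation}
The first sum lies in the sum of the ranges of the maps $T_{\pi_k\theta_j}$. This subspace has dimension at most $2(d+1)P$, and there are at most $\binom{|\mathcal N_k|+2P}{2P}\leq e^{CkP}$ possibilities for it.

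Let $t_l=\lfloor2^{k-l}P\rfloor$. If $t_l\geq1$, the average of $t_l$ independent random elements of $W_l$ with mean $g_l$ has variance at most $C\rho_l^2/t_l$. So some average $g_l'$ of $t_l$ elements of $W_l$ is within $C\rho_lt_l^{-1/2}$ of $g_l$. If $t_l=0$, put $g_l'=0$. In both cases $|g_l-g_l'|_2\leq C\rho_l(2^{k-l}P)^{-1/2}$, and these errors add up to at most $C8^{-k}P^{-s}$. The number of possible $g_l'$ is at most $\binom{|W_l|+t_l}{t_l}\leq\exp(Cl2^{k-l}P)$. The product of these numbers over $l>k$ is at most $e^{CkP}$. Replacing each $g_l$ by $g_l'$ in \eqref{eq:chain} proves the claim.

\medskip
\noindent\textbf{Step 2} (Volume comparison). There is an integer $C_1=C_1(d)$ such that the following holds for $n=C_1kP$. Given at most $e^{CkP}$ affine subspaces of $\R^n$ of dimension at most $2(d+1)P$, with $C$ as in the claim, some $v\in[-1,1]^n$ has $|\cdot|_1$-distance greater than $1/12$ from all of them.

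Suppose that no such $v$ exists. By the usual volumetric estimate, the part of each subspace in $\{|\cdot|_1\leq2\}$ has a $\frac1{12}$-net of at most $97^{2(d+1)P}$ points. The cube is then covered by $e^{C'kP}$ balls of $|\cdot|_1$-radius $1/6$, where $C'=C'(d)$. Each of these balls has volume $(n/3)^n/n!\leq(e/3)^n<1$. Hence $2^n\leq e^{C'kP}$, which fails once $C_1>C'/\log2$.

\medskip
\noindent\textbf{Step 3} (The measure). Let $n=C_1kP$, and choose features in the unit ball at mutual distances at least $cn^{-1/d}$. Fix $\chi\in C_c^\infty(\R^d)$ with $\chi(0)=1$, supported in $\{\|x\|<c/2\}$. For $v\in[-1,1]^n$, the function
\[
F(x)=\sum_{i=1}^nv_i\,\chi\big(n^{1/d}(x-x_i)\big)
\]
satisfies $F(x_i)=v_i$. Its terms have disjoint supports, so $\|F\|_{L^2}\leq C$ and $\|F\|_{H^{d+3}}\leq Cn^{(d+3)/d}$. By interpolation, $\|F\|_{H^{(d+3)/2}}\leq Cn^s$. Theorem \ref{thm:msx} and the Jordan decomposition now give $c_2=c_2(d)>0$ such that, with $\rho=c_2n^{-s}$,
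\[
\rho v=\Phi\mu_+-\Phi\mu_-
\]
for some non-negative measures $\mu_\pm$ on $\Gamma$ of mass at most $1$.

Choose $v$ by Step 2, applied to the subspaces of Step 1 dilated by $2M/\rho$. The $|\cdot|_1$-distance from $\rho v$ to $2M\Sigma$ is then at least
\[
\frac{\rho}{12}-CM8^{-k}P^{-s},\qquad\text{where }\rho=c_2(C_1k)^{-s}P^{-s}.
\]
Since $k^s8^{-k}\to0$, we can fix $k=k(d,M)$ so that this is at least $\rho/24$. Let $\Sigma'=\{\Phi\mu:\mu\in\M_P,\ \|\mu\|_{\TV}\leq M\}$. As $\Sigma'-\Sigma'\subseteq2M\Sigma$, one of the two vectors $\Phi\mu_\pm$ is at distance at least $\rho/48$ from $\Sigma'$. We take the corresponding measure as $\mu_0$, with $A=C_1k$ and $c_1=c_2A^{-s}/48$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
For $L<4$ we may take $p=0$, so assume that $L\geq4$.

\medskip
\noindent\textbf{Step 1} (A continuous certificate). Fix an even $h\in C^\infty(\R)$, supported in $[-2,2]$, such that $0\leq h(t)\leq\sqrt{1+t^2}$ everywhere and $h(t)=\sqrt{1+t^2}$ for $|t|\leq1$. Let $q$ be given by Theorem \ref{thm:helgason} with $g=h''$, and put
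\[
\eta_0(\theta)=\int q(x)\ip{\theta}{\bar x}_+\,dx .
\]
For $\|a\|=1$, we have $\eta_0(a,b)=\int h''(t)(t+b)_+\,dt=h(b)$. By homogeneity and continuity, $0\leq\eta_0\leq1$ on $\Sp^d$ and $\eta_0=1$ on $\Gamma$.

Since $\int h''(t)\,dt=\int th''(t)\,dt=0$, we also have $\int q(x)\bar x\,dx=0$. The identity $t_+=(|t|+t)/2$ then gives
\[
\eta_0(\theta)=\int_{\Sp^d}|\ip{\theta}{\xi}|\,d(\tau_+-\tau_-)(\xi),
\]
where $\tau_\pm$ is the image of $\frac12q_\pm(x)\|\bar x\|\,dx$ under $x\mapsto\bar x/\|\bar x\|$.

\medskip
\noindent\textbf{Step 2} (Discretization). By Theorem \ref{thm:siegel}, we can replace $\tau_\pm$ by non-negative measures $\tau_\pm'$, of the same masses and with at most $L/4$ atoms each. This changes each integral of $|\ip{\theta}{\xi}|$ by at most $CL^{-s}\|\theta\|$. After reflecting atoms through the origin if necessary, we have $\xi_{d+1}\geq0$ on their supports.

We must discard the atoms that correspond to large features. Consider
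\[
G(\xi)=\sum_{k=1}^d\big(|2\xi_{d+1}+\xi_k|+|2\xi_{d+1}-\xi_k|-4|\xi_{d+1}|\big)=2\sum_{k=1}^d\big(|\xi_k|-2|\xi_{d+1}|\big)_+ .
\]
The second expression vanishes on the supports of $\tau_\pm$. The first then shows that $\int G\,d\tau_\pm'\leq CL^{-s}$. On the part of $\Sp^d$ where $\max_{k\leq d}|\xi_k|>3|\xi_{d+1}|$, we have $G\geq c$. The atoms in this part thus have total mass at most $CL^{-s}$, and we delete them.

The remaining atoms have the form $\bar x_i/\|\bar x_i\|$ with $x_i\in[-3,3]^d$. We obtain at most $L/2$ points $x_i$, and coefficients $p_i$ with $\sum_i|p_i|\leq C_2=C_2(d)$, such that
\begin{equation}\label{eq:abs}
\Big|\frac12\sum_ip_i|\ip{\theta}{\bar x_i}|-\eta_0(\theta)\Big|\leq CL^{-s}\|\theta\|\qquad\text{for all }\theta\in\R^{d+1}.
\end{equation}

\medskip
\noindent\textbf{Step 3} (Return to the ReLU). Let $\theta=(a,1)$ with $\|a\|_{\ell^1}\leq1/3$. Then $\ip{\theta}{\bar x}\geq0$ for all $x\in[-3,3]^d$. So $\eta_0(\theta)=0$, and \eqref{eq:abs} gives $|\ip{\theta}{\sum_ip_i\bar x_i}|\leq CL^{-s}$. These $\theta$ include a fixed basis of $\R^{d+1}$, hence $\|\sum_ip_i\bar x_i\|\leq CL^{-s}$. Combining this with \eqref{eq:abs}, we find $C_3=C_3(d)$ such that
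\[
\Big|\sum_ip_i\ip{\theta}{\bar x_i}_+-\eta_0(\theta)\Big|\leq C_3L^{-s}\qquad\text{for }\theta\in\Sp^d.
\]
Dividing $p$ by $1+C_3L^{-s}$ gives both bounds on $\eta$. Finally, split each non-zero $p_i$ equally among $\lceil L|p_i|/(2C_2)\rceil$ copies of $x_i$. This leaves at most $L$ points, with coefficients of modulus at most $2C_2/L$. We add points with zero coefficient until there are exactly $L$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

\textit{Conclusion.} For ReLU regression with the squared loss and bounded data, the worst-case relaxation gap has order $P^{-1-3/d}$ up to widths proportional to $N$. For all three learning problems, the gap vanishes from the width $\kappa(N,m)$ onwards, and no smaller function of $N$ and $m$ has this property. In particular, the condition $P\geq N$ of \cite{LZ} cannot be weakened in any input dimension.

\medskip
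\textit{Perspectives.} Our bounds leave two ranges open. For scalar labels and $c_0N<P<N$, we have proved \eqref{eq:upperrelu} and shown that the gap can be positive, but we have no lower bound of the order $P^{-1-3/d}-N^{-1-3/d}$. For $2\leq d<\min\{m,N-1\}$, Remark \ref{rem:dimension} only places the threshold between $\kappa/2$ and $\kappa$. We do not know whether one fixed input dimension attains $\kappa(N,m)$ for all $N$ and $m$.

Both lower bounds concern constructed datasets. It would be useful to know the size of the gap, and the width at which it closes, for data drawn at random from a given distribution.

\end{document}
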